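\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathbb T^3}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\kk}{\mathfrak k}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\mathrm{Sym}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the nonlocal stabilization of the 3D Navier--Stokes system
by one localized force independent of the initial datum}
\author{Claude}
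\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the 3D Navier--Stokes system on the torus with a force supported in
a given open set. We construct one force, depending neither on the initial
velocity nor on its size, for which every divergence-free $v_0\in H^1$ with zero
mean generates a global solution that is smooth for $t>0$. After a prescribed
time all these solutions satisfy the same bound
$\|v(t)\|_{H^1}\le\eps e^{-t}$. The force is smooth for $t>0$ and arbitrarily
small in $C([0,\infty);H^{-3})$, but it oscillates faster and faster as
$t\to0$, and no energy bound near $t=0$ is claimed. The datum is attained in
$H^{-2}$, and in $H^1$ along a set of times of density one; the solution is
unique in this class. The proof shows that localized impulse feedback with zero
total force and torque can be reproduced, on compact sets of smooth data,
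without any measurement.
\end{abstract}

\section{Introduction}

This paper concerns nonlocal\footnote{As in \cite{FO}, the word means that the
initial velocity is not assumed to be small.} stabilization of the system
\begin{equation}\label{NS}
\partial_tv-\Delta v+(v,\nabla)v+\nabla p=f,\qquad \dv v=0,\qquad v|_{t=0}=v_0
\end{equation}
on $\T=(\R/2\pi\mathbb Z)^3$ by a control $f$ supported in an open set
$\D\subset\T$. Since global regularity for $f=0$ is not available, the control
has two tasks. It has to keep the solution smooth, and it has to bring it to
zero.

If $v_0$ is known, both tasks can be accomplished by Coron's return method
\cite{C}, as shown in \cite{CF} in dimension two and in \cite{FI} in dimension
three. For recent results with no-slip walls and with finitely many localized
forces see \cite{W} and \cite{BDP}. Huang, Huang, Liu and Zhuo \cite{HHLZ}
stabilize any given ball of data in a bounded domain by a feedback that uses
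finitely many local measurements. There are also results without measurements,
in which a term linear in $v$ is added throughout the fluid: a fast rotation
\cite{BMN}, a transport noise \cite{FL}, or a deterministic transport term
\cite{FHLN}. In them the strength of the added term is chosen according to the
size of $v_0$.

Our starting point is the work of Fursikov and Osipova \cite{FO}. They posed
the stabilization problem for \eqref{NS} with localized impulse feedback and
studied a model of it, the normal parabolic equation generated by the Helmholtz
system. That equation had been stabilized in \cite{FS} by a starting control
$Fy_0-\lambda u$, where $y_0$ is the datum, $F$ is a feedback operator and $u$
is a fixed field. In \cite{FO} the operator $F$ was removed, so that the datum
enters only through the number $\lambda$. This raises a question about the
Navier--Stokes system itself: \emph{how much does a localized stabilizing
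control need to know about the initial datum?}

We prove that it needs to know nothing, not even a bound for the norm, provided
that the control is allowed to oscillate without bound as $t\to0$. Given $\D$
and $T,\eps>0$, we construct one force $f$, smooth for $t>0$, supported in
$[0,T]\times\D$ and of norm at most $\eps$ in $C([0,\infty);H^{-3})$. For
\emph{every} solenoidal $v_0\in H^1$ with zero mean, problem \eqref{NS} with
this force has a global solution, smooth for $t>0$, and
\[
\|v(t)\|_{H^1}\le\eps e^{-t},\qquad t\ge T .
\]
The datum is attained in $H^{-2}$, and in $H^1$ along a set of times of density
one. The solution is unique in this class and depends continuously on $v_0$. We
obtain no bound on the $L_2$ norms of $f$ and $v$ near $t=0$, and the result
does not assert regularity for $f=0$. The control is a distributed force, not
necessarily solenoidal; it is not a starting control.

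The idea is that the fluid can carry out the feedback itself. A short wave
maintained in $\D$ is distorted by the surrounding flow, and its Reynolds stress
acts back on that flow. This is the anisotropic kinetic alpha effect of Frisch,
She and Sulem \cite{FSS}. Waves in disjoint parts of $\D$ communicate through
the pressure. We show that commutators of these operations generate linear
feedback laws of rank one. Nonlinear laws are then produced by the transfer from
decaying short waves to large scales, a mechanism used for other purposes in
\cite{BP,CP}. The general principle of using oscillations in place of feedback
belongs to vibrational control \cite{Me}, and Lie brackets have been used to
steer ensembles by a common control in \cite{ABS}.

In this way we reproduce whole controlled trajectories, and not only their end
points. Hence one force can intervene strongly when the solution is large and
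leave it almost undisturbed, in a weak norm, when it is small. A sequence of
such interventions accumulating at $t=0$ serves all data at once.

Section 2 collects notation and known facts. In Section 3 we formulate the main
result and the theorem on elimination of feedback, and deduce the former from
the latter. The elimination theorem is proved in Section 4.

\section{The Navier--Stokes system with a localized force}

\subsection{Spaces and operators}

For a field with zero mean put
\[
\|v\|_s^2=\sum_{k\ne0}|k|^{2s}|\hat v(k)|^2,\qquad |v|_A=\sum_k|\hat v(k)| .
\]
The second norm, which we also use for tensors and for fields with nonzero
mean, is that of the Wiener algebra $A$. Let $V^s$ be the space of real
solenoidal fields with zero mean and finite norm $\|\cdot\|_s$. Bounded subsets
of the Fr\'echet space $V^\infty=\bigcap_sV^s$ are precompact. We write
$\langle v,\phi\rangle=\int v\cdot\phi\,dx$ and
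$a\odot b=a\otimes b+b\otimes a$, and denote the symmetric matrices by $\Sym$.
Let $P$ be the Leray projector; it preserves the mean. Put
\[
B(v)=P\dv(v\otimes v),\qquad L_hw=P\dv(h\odot w).
\]
Then \eqref{NS} takes the form
\begin{equation}\label{NSP}
\partial_tv-\Delta v+B(v)=Pf .
\end{equation}
Its strong solution with datum $v$ is denoted by $S_t^fv$, and by $S_tv$ if
$f=0$.

Let $G$ be the Green function, $\Delta G=\delta-(2\pi)^{-3}$, and let
$\Gamma_{ijk}=-\partial_i\partial_j\partial_kG$. For a symmetric tensor field
$\Sigma$,
\begin{equation}\label{tail}
(P\dv\Sigma)_k=\sum_{i,j}\Gamma_{ijk}*\Sigma_{ij}\quad\text{outside }\supp\Sigma .
\end{equation}
The function $G+(4\pi|x|)^{-1}$ is smooth near $0$. After shrinking $\D$ we may
therefore assume that it is a ball of radius less than $1$ and that
\begin{equation}\label{Gnz}
\Gamma(x-y)\ne0\quad\text{for all distinct }x,y\in\D .
\end{equation}
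We fix two balls $\D_1,\D_2\Subset\D$ with disjoint closures. A force on
$(0,\tau)$ is called \emph{admissible} if it belongs to
$C_c^\infty((0,\tau)\times\D;\R^3)$ and has zero mean at each time. It is called
\emph{$\eps$-weak} if in addition $\sup_t\|f(t)\|_{-3}\le\eps$.

\subsection{Properties of solutions}

We use the following standard facts (see \cite{Te} for the local theory).

\medskip\noindent
{\bf (F1)} For a smooth force, the strong solution exists locally, is unique,
and can be continued while its norm in $V^1$ or in $A$ stays bounded. The set of
data for which it exists on $[0,\tau]$ is open, and it depends continuously on
the datum in each $V^m$, $m\ge1$, and in $A$. For $t>0$ the map $S_t$ is
continuous into $V^\infty$ with respect to each of these norms. There is $c_0>0$
such that, if $\|v\|_1,\|v'\|_1\le R$ and $t\le c_0R^{-4}$, the free solutions
exist and
\begin{equation}\label{loc}
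\|S_tv\|_1\le2\|v\|_1,\qquad\|S_tv-S_tv'\|_1\le2\|v-v'\|_1 .
\end{equation}
They form a bounded subset of $V^\infty$ when $t$ is bounded away from $0$. If
$\|v\|_1$ is small, then $\|S_tv\|_1\le2\|v\|_1e^{-t}$ for all $t$.

\medskip\noindent
{\bf (F2)} The field $S_tv$ is real analytic for $t>0$ \cite{FT}. For a smooth
force the map $S_t^f$ is injective \cite{BT}.

\medskip\noindent
{\bf (F3)} For $h\in V^\infty$ the operator $L_h$ generates a group on each
$V^m$, $m\ge0$, of norm at most $e^{C|s|}$. Let $Y(s)$, $g(s)$ and $w(0)$ stay
in a bounded subset of $V^\infty$ for $0\le s\le s_0$. For large $\mu$ the
solution of
\[
\partial_sw+L_Yw+\mu^{-1}(B(w)-\Delta w)=g
\]
exists on $[0,s_0]$. It differs by $O(\mu^{-1})$ in each $V^m$ from the solution
of $\partial_sw+L_Yw=g$ with the same datum. This follows from the estimates
$|(L_Yw,w)_{V^m}|\le C\|w\|_m^2$ and
$|(B(w),w)_{V^m}|\le C\|w\|_3\|w\|_m^2$.

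\medskip\noindent
{\bf (F4)} A force $g\in C([0,\tau];V^\infty)$ can be replaced by the impulses
$\int_{t_j}^{t_{j+1}}g\,dt$ applied at the points $t_j$ of a partition. As the
mesh tends to zero the solutions converge in $V^\infty$, uniformly in time and
on compact families of data and forces for which the solution exists. Indeed,
the difference of the primitives of the two controls tends to zero uniformly in
$V^\infty$. After it is subtracted from the solution, the usual stability
estimate applies.

\subsection{Waves and stress operators}

Let $\xi\perp\ell$ be unit vectors, where $\ell$ has rational coordinates, and
let $a\in C_c^\infty(\D)$ be real. The large parameter $N$ will always be such
that $N\ell\in\mathbb Z^3$. The \emph{wave} associated with $(a,\xi,\ell)$ is
\begin{equation}\label{wave}
W_N=\curl\curl\bigl(N^{-2}a\,e^{iN\ell\cdot x}\xi\bigr)
=e^{iN\ell\cdot x}\bigl(a\xi+iN^{-1}b+N^{-2}b'\bigr),
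\end{equation}
where $b,b'$ are real, smooth and independent of $N$. It is solenoidal. It is
also the divergence of a symmetric tensor supported in $\supp a$, because
$\curl\curl F=\dv(2(\dv F)I-\nabla F-\nabla F^{\top})$.

The symbol of $P$ satisfies $|P(N\ell+k)-P(\ell)|\le C|k|/N$. Consequently
\begin{equation}\label{Pw}
P(e^{iN\ell\cdot x}q)=e^{iN\ell\cdot x}\bigl(q+O(N^{-1})\bigr)
\quad\text{if }q\cdot\ell=0,
\end{equation}
and
\begin{equation}\label{Lw}
L_{W_N}w=iNe^{iN\ell\cdot x}\bigl(a(\ell\cdot w)\xi+O(N^{-1})\bigr).
\end{equation}
The remainders are estimated, with loss of one derivative of $q$ or $w$, in $A$
and in every Sobolev space of integer order.

Let $\M$ be the space of \emph{stress operators}
\[
Mw=P\dv\sum_{k=1}^3w_k\Sigma^k,\qquad\Sigma^k\in C_c^\infty(\D;\Sym).
\]
It contains $L_h$ whenever $h\in V^\infty$ is supported in $\D$. With
$(a,\xi,\ell)$ we associate the \emph{elementary} operator
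\begin{equation}\label{elem}
Mw=P\dv\bigl(a^2(\ell\cdot w)\,\xi\otimes\xi\bigr).
\end{equation}

\begin{lemma}\label{dec}
{\rm(a)} Every $M\in\M$ is a finite sum of elementary operators.

{\rm(b)} Every smooth symmetric tensor field with compact support in a ball has
the form $qI-\sum_ja_j^2\xi_j\otimes\xi_j$. Here the sum is finite, the $\xi_j$
are unit vectors, and $q,a_j$ are smooth with compact support in the same ball.
\end{lemma}

\begin{proof}
If $\chi=1$ on the support of a function $c$, then
$4c=(\chi+c)^2-(\chi-c)^2$. So every coefficient is a difference of two squares.

(a) The tensors $\xi\otimes\xi\otimes\ell$ with $\xi\perp\ell$, together with
the tensors $I\otimes e$, span $\Sym\otimes\R^3$. Indeed, a tensor orthogonal to
the first family defines a vector-valued quadratic form $Q(\xi)$ parallel to
$\xi$, so that $Q(\xi)=(c\cdot\xi)\xi$. Orthogonality to the second family gives
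$c=\sum_iQ(e_i)=0$. Rational unit vectors are dense in the sphere, so they
suffice. Finally, $P\dv(qI)=0$, and a minus sign is absorbed by changing $\ell$
to $-\ell$.

(b) The matrices $\xi\otimes\xi$ span $\Sym$, and
$\xi\otimes\xi=I-\xi'\otimes\xi'-\xi''\otimes\xi''$ for an orthonormal basis
$\xi,\xi',\xi''$.
\end{proof}

\section{Stabilization by a force independent of the datum}

\subsection{Formulation of the main result}

\begin{definition}\label{sol}
Let $f$ be smooth for $t>0$ and let $v_0\in V^1$. A \emph{solution} of
\eqref{NS} is a function $v\in C^\infty((0,\infty);V^\infty)$ satisfying
\eqref{NSP} and the following two conditions. First, $v(t)\to v_0$ in $V^{-2}$
as $t\to0$. Second, $v(t)\to v_0$ in $V^1$ as $t\to0$ within a measurable set
$J$ such that $|J\cap(0,t)|/t\to1$.
\end{definition}

\begin{theorem}\label{main}
Let $\D\subset\T$ be a nonempty open set and let $T,\eps>0$. There is a force
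\[
f\in C^\infty((0,\infty)\times\T;\R^3)\cap C([0,\infty);H^{-3}),
\]
with zero mean, $\supp f\subset[0,T]\times\D$ and
$\sup_t\|f(t)\|_{-3}\le\eps$, such that the following holds.
\begin{itemize}
\item[\rm(i)] For every $v_0\in V^1$ problem \eqref{NS} has exactly one solution
in the sense of Definition \ref{sol}. For each $t_*>0$ the map $v_0\mapsto v$ is
continuous from $V^1$ to $C([t_*,\infty);V^1)$.
\item[\rm(ii)] For each $t>0$ the set $\{v(t):v_0\in V^1\}$ is bounded in
$V^\infty$. Moreover,
\begin{equation}\label{decay}
\|v(t)\|_1\le\eps e^{-t}\qquad\text{for all }t\ge T\text{ and all }v_0\in V^1 .
\end{equation}
\item[\rm(iii)] There is $c=c(T)>0$ such that
\begin{equation}\label{flat}
\|v(t)-S_tv_0\|_{-2}\le e^{-1/t}\qquad\text{for }0<t\le c(1+\|v_0\|_1)^{-4}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The force acts on a sequence of short intervals that accumulate at $t=0$. One
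cannot do without this accumulation unless the free system is globally regular.
Indeed, if a free solution $v$ blows up at time $T^*$, then $nv(n^2t,nx)$,
$n\in\mathbb N$, blows up at time $T^*/n^2$. So a force that vanishes near $t=0$
and satisfies (i) would exclude blow-up for $f=0$.
\end{remark}

\subsection{Formulation of the main preliminary result}

Put
\[
\Psi=\{P\dv\Sigma:\ \Sigma\in C_c^\infty(\D_2;\Sym)\},
\]
and let $\overline\Psi$ be its closure in $V^\infty$. The elements of $\Psi$ are
velocity jumps caused by impulsive forces in $\D_2$ with zero resultant and zero
torque. Consider the system with impulses depending on the datum,
\begin{equation}\label{imp}
\partial_ty-\Delta y+B(y)=\sum_{j=1}^n\delta(t-t_j)u_j(v_0),\qquad y(0-)=v_0 ,
\end{equation}
where $0\le t_1\le\dots\le t_n\le\tau$. The \emph{orbit} of $v_0$ is the set of
values of $y$ together with the segments joining the two sides of each jump.

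\begin{theorem}[Elimination of feedback]\label{elim}
Let $\K\subset V^\infty$ be compact and let $u_j:\K\to\overline\Psi$ be
continuous. Assume that \eqref{imp} has a strong solution on $[0,\tau]$ for each
$v_0\in\K$. Then for all $m\ge1$ and $\eps>0$ there are
$\tau'\in[\tau,\tau+\eps]$ and one $\eps$-weak force $f$ on $(0,\tau')$ such
that, for every $v_0\in\K$:
\begin{itemize}
\item[\rm(a)] $S_t^fv_0$ exists on $[0,\tau']$ and
$\|S^f_{\tau'}v_0-y(\tau+)\|_m\le\eps$;
\item[\rm(b)] $S_t^fv_0$ stays within distance $\eps$, in $V^{-2}$, of the orbit
of $v_0$.
\end{itemize}
\end{theorem}

This theorem is proved in Section 4. We now deduce Theorem \ref{main} from it.

\subsection{Proof of the stabilization result: the first step}

We construct a force that moves the data of a compact set in a prescribed way,
and leaves a chosen subset almost undisturbed during the whole process.

\begin{proposition}\label{steer}
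Let $\K\subset V^\infty$ be compact, let $Z\subset\K$ be closed, and let
$\Phi:\K\to V^\infty$ be continuous with $\Phi(v)=v$ on $Z$. For all $m\ge1$ and
$\eps>0$ there is an $\eps$-weak force $f$ on an interval $(0,\tau)$,
$\tau\le\eps$, for which the solutions with data in $\K$ exist and
\[
\|S_\tau^fv-\Phi(v)\|_m\le\eps\quad(v\in\K),\qquad
\sup_{t\le\tau}\|S_t^fv-v\|_{-2}\le\eps\quad(v\in Z).
\]
\end{proposition}

Let $C_Z(X)$ be the space of continuous maps $\K\to X$ that vanish on $Z$. By
Theorem \ref{elim}, it is enough to bring each $v_0\in\K$ arbitrarily close to
$\Phi(v_0)$, in an arbitrarily short time, by finitely many impulses from
$C_Z(\overline\Psi)$. For $v_0\in Z$ the orbit is then a short piece of a free
trajectory.

Call $k\in C_Z(V^\infty)$ an \emph{available jump} if such impulses bring every
continuous family $y:\K\to V^\infty$ to $y+k$, with arbitrarily small uniform
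error in any given $V^m$ and in an arbitrarily short time. Sums and uniform
limits of available jumps are available. By (F1), a process made of finitely
many available jumps and intervals of free motion can be reproduced with
arbitrarily small error and delay.

First we remove the restriction on the torque. Put
\[
\Psi'=\Bigl\{Pg:\ g\in C_c^\infty(\D_2;\R^3),\ \int g\,dx=0\Bigr\}.
\]
Let $\mathcal L_hg=(h,\nabla)g+\sum_jg_j\nabla h_j$ be the Lie derivative of $g$
regarded as a $1$-form. It maps gradients to gradients. Hence, for smooth $g,g'$
with zero mean,
\begin{equation}\label{weber}
B(Pg)=P\mathcal L_{Pg}\,g,\qquad
L_{Pg}Pg'=P\bigl(\mathcal L_{Pg}\,g'+\mathcal L_{Pg'}\,g\bigr).
\end{equation}
In particular $B(\Psi')\subset\Psi'$.

\begin{lemma}\label{torque}
Every element of $C_Z(\overline{\Psi'})$ is an available jump.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of $h\in V^\infty$ such that $\theta h$ is available
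for all nonnegative $\theta\in C_Z(\R)$. It is a closed convex cone containing
$\Psi$. By a partition of unity on $\K$, it suffices to show that
$\Psi'\subset\mathcal C$.

We use the quadratic step of the Agrachev--Sarychev method \cite{AS,Sh}. Let
$h\in\Psi$ and $k=\sqrt\theta\,h$. Apply the impulse $\mu k$, wait for the time
$\mu^{-2}$, and apply $-\mu k$. In the time $s=\mu^2t$ the field $w=v-\mu k$
satisfies
\[
\partial_sw+\mu^{-1}L_kw+\mu^{-2}(B(w)-\Delta w)=-B(k)+\mu^{-1}\Delta k .
\]
By (F3) the resulting jump tends to $-\theta B(h)$ as $\mu\to\infty$. Thus
$-B(\Psi)\subset\mathcal C$.

Let $\phi$ be a solenoidal distribution that is nonpositive on $\mathcal C$. It
annihilates $\Psi$, so its symmetric gradient vanishes in $\D_2$. Therefore
$\phi=c+\varrho$ in $\D_2$, where $\varrho(x)=e\times x$ and $c,e\in\R^3$. We
claim that $e=0$. Then $\phi$ annihilates $\Psi'$, and the Hahn--Banach theorem
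finishes the proof.

Take $g=\dv\Sigma$ with $\Sigma\in C_c^\infty(\D_2;\Sym)$. Put $r=\dv g$,
$q=G*r$ and $h=Pg=g-\nabla q$. By \eqref{weber} the field $\mathcal L_hg$ has
zero mean. Since $\nabla\varrho$ is antisymmetric and $\nabla G$ is odd,
\begin{align*}
\langle B(h),\phi\rangle
&=\int g\cdot\bigl((\varrho,\nabla)h-(h,\nabla)\varrho\bigr)dx
=\int r\,\varrho\cdot\nabla q\,dx\\
&=\frac12\iint r(x)r(y)H(x-y)\,dx\,dy,\qquad H=\varrho\cdot\nabla G .
\end{align*}
The function $H$ is even and harmonic near $0$, because the radial singularity
of $G$ drops out. Suppose that $e\ne0$. Then the analytic continuation of $H$ to
$\R^3$ is singular at the points of $2\pi\mathbb Z^3$ off the axis $\R e$, so
$H$ is not a polynomial. For some $n\ge2$ its Taylor term of degree $2n$ is
therefore a nonzero harmonic polynomial, and this polynomial takes both signs.

Take $\Sigma=((\xi\cdot\nabla)^{n-2}\chi)\,\xi\otimes\xi$ and let $\chi$ tend to
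a Dirac mass. Then $\langle B(h),\phi\rangle$ tends to
$\frac12(-1)^n(\xi\cdot\nabla)^{2n}H(0)$, which is negative for some $\xi$. This
contradicts $-B(h)\in\mathcal C$.
\end{proof}

The next lemma is a form of the return method \cite{C,FI}.

\begin{lemma}\label{return}
There are $s_0>0$ and $Y=Pg^0$, where $g^0\in C_c^\infty((0,s_0)\times\D_2)$ has
zero mean at each time, with the following properties.

{\rm(a)} For every $\theta\in\R$, all solutions of $\partial_sw+\theta L_Yw=0$
satisfy $w(s_0)=w(0)$.

{\rm(b)} There is a continuous linear map $k\mapsto g_k$ from $V^\infty$ to
$C([0,s_0];V^\infty)$, with $g_k(s)\in\Psi'$, such that the solution of
$\partial_sw+L_Yw=g_k$, $w(0)=0$, satisfies $w(s_0)=k$.
\end{lemma}

\begin{proof}
The values of the fields from $\Psi'$ span $\R^3$ at every $x\in\T$. Otherwise
$P(e\delta_x)$ would be constant in $\D_2$ for some $e\ne0$, and by analyticity
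it would be constant in $\T\setminus\{x\}$. But there it equals
$-\nabla(e\cdot\nabla G)(\cdot-x)$, which is unbounded. Hence the orbits of the
group generated by the flows of these fields are open, and this group is
transitive on $\T$.

Each point thus has a neighbourhood that is carried into $\D_2$ by a finite
composition of such flows. Choose a finite subcover $\{O_i\}$. For each $i$ in
turn, run the corresponding flows with smooth time cutoffs, and then retrace
them exactly in reverse. This defines $Y$. On each block $Y$ is odd with respect
to the midpoint, so the solutions in (a) are even. This proves (a). For the same
reason the flow $X_s$ of $Y$ satisfies $X_{s_0}=\mathrm{id}$.

Let $\{\chi_i\}$ be a partition of unity subordinate to $\{O_i\}$. Let
$\beta_i(s)$ increase smoothly from $0$ to $1$ during an interval on which
$X_s(\supp\chi_i)\subset\D_2$. Fix $\chi\in C_c^\infty(\D_2)$ with integral $1$.
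Using the push-forward of $1$-forms, set
\[
z(s)=\sum_i\beta_i(s)(X_s)_*(\chi_ik),\qquad
\tilde z=z-\chi\int z\,dx,\qquad w=P\tilde z .
\]
Then $w(0)=0$, $w(s_0)=k$, and $\partial_s\tilde z+\mathcal L_Y\tilde z$ is
supported in $\D_2$. By \eqref{weber},
\[
g_k:=\partial_sw+L_Yw
=P\bigl(\partial_s\tilde z+\mathcal L_Y\tilde z+\mathcal L_wg^0\bigr).
\]
The field in parentheses is supported in $\D_2$. It has zero mean because $w$
and $L_Yw$ do. So $g_k(s)\in\Psi'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{steer}]
Put $k(v_0)=\Phi(v_0)-v_0$. After an arbitrarily small change we may assume that
$k$ vanishes near $Z$. Choose $\theta\in C_Z(\R)$ equal to $1$ on $\supp k$. On
$0\le t\le s_0/\mu$ apply the control
\[
\bigl(\mu^2\theta\,\partial_sY+\mu^2\theta^2B(Y)-\mu\theta\Delta Y
+\mu g_k\bigr)\big|_{s=\mu t},\qquad\theta=\theta(v_0),\quad k=k(v_0).
\]
It has values in $\Psi'$ and vanishes for $v_0\in Z$. The field
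$w=v-\mu\theta Y$ satisfies
\[
\partial_sw+\theta L_Yw+\mu^{-1}(B(w)-\Delta w)=g_k,\qquad w(0)=v_0 .
\]
By (F3) and Lemma \ref{return}, $v(s_0/\mu)\to v_0+k(v_0)$ in $V^\infty$ as
$\mu\to\infty$, uniformly on $\K$. Fix a large $\mu$. By (F4) we replace the
control by finitely many jumps from $C_Z(\overline{\Psi'})$. By Lemma
\ref{torque} we replace these by impulses from $C_Z(\overline\Psi)$. It remains
to apply Theorem \ref{elim}.
\end{proof}

\subsection{Proof of the stabilization result: the second step}

\emph{Construction of the force.} For $n\ge1$ put $t_n=2^{-n}T$ and
$R_n=(c_0/t_n)^{1/4}$. By (F1) the closure $\K_n$ in $V^\infty$ of the set
\[
\{S_tv:\ \|v\|_1\le R_n,\ t_n/4\le t\le t_n\}
\]
is compact. Let $\Phi_1=0$ and $Z_1=\emptyset$. For $n\ge2$ let $\Phi_n$ be the
radial retraction onto the ball $\|v\|_1\le R_{n-1}/2$, and let $Z_n$ be the
intersection of $\K_n$ with this ball.

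We choose numbers $\eps_n$ and forces $f_n$ in the order $n=1,2,\dots$, that is,
backward in time. Given $\eps_n$, Proposition \ref{steer} with a sufficiently
small tolerance gives an $\eps_n$-weak force $f_n$ on $(0,\tau_n)$,
$\tau_n\le\eps_n$, such that
\begin{gather}
\|S^{f_n}_{\tau_n}v-\Phi_n(v)\|_1\le\eps_n\qquad(v\in\K_n),\label{b1}\\
\|S^{f_n}_{\tau_n}v-S_{\tau_n}v\|_1\le\eps_n,\quad
\sup_{t\le\tau_n}\|S_t^{f_n}v-S_tv\|_{-2}\le\eps_n\qquad(v\in Z_n).\label{b2}
\end{gather}
Put $s_n=t_n+\tau_n$. Let $f(t)=f_n(t-t_n)$ on $[t_n,s_n]$, and let $f=0$
elsewhere. We require
\begin{equation}\label{choice}
\eps_n\le\min\Bigl\{\eps,\frac{t_n}4,\frac{e^{-1/t_n}}5\Bigr\},\qquad
\eps_{n+1}\le\min\Bigl\{\frac{\eps_n}2,\frac{R_n}2,\frac{\delta_n}{16}\Bigr\},
\end{equation}
where $\delta_n$ is defined below. We also take $\eps_1$ within the small-data
range of (F1) and such that $2\eps_1e^T\le\eps$. This force has the regularity,
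support and size stated in Theorem \ref{main}.

If $v(t_{n+1})\in\K_{n+1}$, then $\|v(s_{n+1})\|_1\le R_n$ by \eqref{b1}. Since
$t_n-s_{n+1}\in[3t_n/8,t_n/2]$, we get $v(t_n)\in\K_n$. If $v(t_1)\in\K_1$, then
$\|v(s_1)\|_1\le\eps_1$. Thus a solution that lies in $\K_n$ at time $t_n$
exists for all later times, lies in $\K_j$ at time $t_j$ for each $j\le n$, and
satisfies \eqref{decay}.

This solution, as an element of $C([t_n,\infty);V^1)$, depends continuously on
$v(t_n)\in\K_n$ and involves only $f_1,\dots,f_n$. By compactness we can choose
$\delta_n>0$, before choosing $\eps_{n+1}$, so that for any two such solutions
\begin{equation}\label{mod}
\|v(t_n)-v'(t_n)\|_1\le\delta_n\quad\Longrightarrow\quad
\sup_{t\ge t_n}\|v(t)-v'(t)\|_1\le2^{-n}.
\end{equation}

\emph{Comparison with the free flow.} Fix $R\ge1$, and let $n_0\ge2$ be the
least integer with $R_{n_0-1}\ge20R$. Then $t_{n_0}\ge c(T)R^{-4}$.

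\begin{lemma}\label{comp}
Let $l\ge n_0$ and $\sigma\in[s_{l+1},3t_l/4]$. Let $v$ solve \eqref{NSP} for
$t\ge\sigma$, with $\|v(\sigma)\|_1\le2R$. Then for $n_0\le n\le l$ we have
$v(t_n)\in Z_n$ and
\[
\|v(t)-S_{t-\sigma}v(\sigma)\|_1\le4\eps_{n+1}\qquad
\text{for }t\in[s_{n+1},t_n],\ t\ge\sigma .
\]
\end{lemma}

\begin{proof}
We have $v(t_l)\in\K_l$, and hence $v(t_n)\in\K_n$ for all $n\le l$. The
estimate for an index $n$, together with \eqref{loc}, gives
$\|v(t_n)\|_1\le5R$, so that $v(t_n)\in Z_n$. For $n=l$ the estimate is trivial.
Assume it for the indices $j$ with $n<j\le l$. By \eqref{b2} the fields $v(s_j)$
and $S_{\tau_j}v(t_j)$ differ by at most $\eps_j$ in $V^1$, and their norms do
not exceed $11R\le R_n$. By \eqref{loc}, the telescoping sum
\[
v(t)-S_{t-\sigma}v(\sigma)
=\sum_{j=n+1}^l\bigl(S_{t-s_j}v(s_j)-S_{t-s_j}S_{\tau_j}v(t_j)\bigr)
\]
has norm at most $2\sum_{j>n}\eps_j\le4\eps_{n+1}$.
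\end{proof}

\emph{Completion of the proof of Theorem \ref{main}.} Let $\|v_0\|_1\le R$. For
$l\ge n_0$ let $v^l$ be the solution equal to $S_{s_{l+1}}v_0$ at time
$s_{l+1}$. By Lemma \ref{comp}, for $l,l'\ge n\ge n_0$,
\[
\|v^l(t_n)-v^{l'}(t_n)\|_1\le8\eps_{n+1}\le\delta_n .
\]
By \eqref{mod}, $v^l$ converges in $C([t_*,\infty);V^1)$ for every $t_*>0$. The
limit $v$ solves \eqref{NSP} and satisfies $v(t_n)\in\K_n$ for all $n$. Hence it
is smooth for $t>0$, and (ii) holds. For $n\ge n_0$ we also have
$v(t_n)\in Z_n$ and
\begin{equation}\label{free}
\|v(t)-S_tv_0\|_1\le4\eps_{n+1},\qquad t\in[s_{n+1},t_n].
\end{equation}
On $[t_n,s_n]$ with $n>n_0$, it follows from \eqref{b2}, \eqref{free} and
\eqref{loc} that
\[
\|v(t)-S_tv_0\|_{-2}\le\eps_n+8\eps_{n+1}\le5\eps_n .
\]
Together with \eqref{choice} these bounds give \eqref{flat}. The union of the
intervals $[t_n,s_n]$ has density zero at $t=0$. So $v$ is a solution in the
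sense of Definition \ref{sol}.

Let $v'$ be another solution with the same datum. The interval
$[s_{l+1},3t_l/4]$ has length at least $t_l/8$. So for large $l$ we can choose
$\sigma_l$ in it such that $v'(\sigma_l)\to v_0$ in $V^1$. Apply Lemma
\ref{comp} and let $l\to\infty$. We find that $v'(t_n)\in\K_n$ and that $v'$
also satisfies \eqref{free}. By \eqref{mod}, $\|v-v'\|_1\le2^{-n}$ on
$[t_n,\infty)$ for all $n\ge n_0$. Thus $v=v'$.

Finally, let two data of norm at most $R$ differ by at most $\delta_n/4$, where
$n\ge n_0$. By \eqref{free} and \eqref{loc} their solutions differ by at most
$\delta_n$ at time $t_n$. So \eqref{mod} gives the continuity in (i).\qed

\section{Elimination of feedback}

\subsection{Realizable motions}

A \emph{motion} is a continuous map $\gamma:[0,1]\times V^\infty\to V^\infty$
with $\gamma(0,v)=v$. The set $\gamma([0,1],v)$ is called the \emph{path} of
$v$.

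\begin{definition}
A motion $\gamma$ is \emph{realizable} if for every compact
$\K\subset V^\infty$, every $m\ge1$ and every $\eps>0$ there is an $\eps$-weak
force $f$ on an interval $(0,\tau)$, $\tau\le\eps$, with the following property.
For each $v\in\K$ the solution $S_t^fv$ exists on $[0,\tau]$, stays within
distance $\eps$ in $V^{-2}$ of the path of $v$, and satisfies
$\|S_\tau^fv-\gamma(1,v)\|_m\le\eps$.
\end{definition}

A finite concatenation of realizable motions is realizable. To see this, choose
the force for the last motion first. By (F1) it also serves a neighbourhood of
the relevant compact set, and this determines the accuracy required of the
preceding force.

A limit of realizable motions is also realizable. By this we mean that,
uniformly on compact sets, the end points converge in $V^\infty$ and the paths
eventually lie in any given $V^{-2}$-neighbourhood of the limiting path.

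\subsection{Averaging of short waves}

\begin{lemma}\label{avg}
Let $M\in\M$, let $\psi=P\dv\Sigma$ with $\Sigma\in C_c^\infty(\D;\Sym)$, and
let $\theta\in C_c^\infty(0,\tau)$. Suppose that the problem
\begin{equation}\label{eff}
\partial_ty-\Delta y+B(y)=\theta(t)^2(My+\psi),\qquad y(0)=v,
\end{equation}
has a smooth solution on $[0,\tau]$ for each $v$ in a compact set
$\K\subset V^\infty$. Then, along a sequence $N\to\infty$, there are admissible
forces $f_N$ and fields $U_N$, independent of $v$, such that $U_N(\tau)=0$ and
\[
\|f_N(t)\|_{-3}+\|U_N(t)\|_{-2}+\bigl|S_t^{f_N}v-U_N(t)-y(t)\bigr|_A
\le CN^{-1/2}
\]
for $0\le t\le\tau$ and $v\in\K$.
\end{lemma}

\begin{proof}
\emph{The force.} We use finitely many waves $W^j$ of the form \eqref{wave},
with data $(a_j,\xi_j,\ell_j)$ and wave numbers $N_j=jN$. Set
\[
U=U_N=\theta(t)\sum_jc_j\re\bigl(e^{i\omega_jN_j^2t}W^j\bigr),\qquad
\vartheta_j=N_j\ell_j\cdot x+\omega_jN_j^2t .
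\]
Decompose $M$ and $\Sigma$ by Lemma \ref{dec}. For each elementary summand
$(a,\xi,\ell)$ of $M$ we take a travelling wave with these data, with
$\omega_j=1$ and $c_j^2=2N_j$. We accompany it by two standing waves
($\omega=0$) that have the same $a$, the same constant $c_j$, and polarizations
completing $\xi$ to an orthonormal basis. For each summand
$-a^2\xi\otimes\xi$ of $\Sigma$ we take a standing wave with $c_j^2=2$. The
proof of Lemma \ref{dec} allows all polarizations to be chosen from rational
orthonormal bases, so suitable vectors $\ell_j$ exist.

By \eqref{wave},
$\re(W^j\otimes\overline{W^j})=a_j^2\xi_j\otimes\xi_j+O(N^{-2})$. Hence the
nonoscillating part of $U\otimes U$ equals $\theta^2(q_NI-\Sigma)+O(N^{-1})$,
with $q_N\in C_c^\infty(\D)$. Define
\[
f_N=\partial_tU-\Delta U+\dv\bigl(U\otimes U+\theta^2\Sigma-\theta^2q_NI\bigr).
\]
This force is admissible. Its oscillating terms have amplitudes $O(N^{5/2})$ and
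wave vectors of length at least $N$. So $\|f_N\|_{-3}=O(N^{-1/2})$. Similarly,
$\|U\|_{-2}=O(N^{-3/2})$. The field $w=S_t^{f_N}v-U$ satisfies
\[
\partial_tw-\Delta w+B(w)+L_Uw=\theta^2\psi,\qquad w(0)=v .
\]

\emph{The corrector.} In the rest of the proof all sizes are measured in $A$.
Let $\Pi$ be the projector onto the frequencies $|k|\le N/4$, and let
$\Pi'=I-\Pi$. Put
\[
w_1=\theta\sum_j\frac{c_j}{N_j(1+\omega_j^2)}\,a_j(\ell_j\cdot y)\,\xi_j\,
(\sin\vartheta_j-\omega_j\cos\vartheta_j)=O(N^{-1/2}).
\]
By \eqref{Lw} the leading terms of $(\partial_t-\Delta)w_1$ and $L_Uy$ cancel,
so that
\begin{equation}\label{c1}
(\partial_t-\Delta)w_1+L_Uy=O(N^{1/2}).
\end{equation}
Only the travelling waves contribute to the nonoscillating part of $U\odot w_1$
at leading order:
\begin{equation}\label{c2}
\Pi(U\odot w_1)=-\theta^2\sum_{\omega_j=1}a_j^2(\ell_j\cdot y)\,
\xi_j\otimes\xi_j+O(N^{-1}).
\end{equation}
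Applying $P\dv$ to the sum in \eqref{c2} gives $My$.

\emph{The error.} The difference $r=w-y$ vanishes at $t=0$ and satisfies
\[
(\partial_t-\Delta)r=-L_Uy-L_Ur-\theta^2My-P\dv(y\odot r+r\otimes r).
\]
Let $E(t)=\sup_{s\le t}|r(s)|_A$, and consider an interval on which $E\le1$. On
the range of $\Pi'$, Duhamel's formula gains $N^{-2}$ on a source and $N^{-1}$
on a tensor standing under the divergence. Since $U=O(N^{1/2})$, \eqref{c1}
gives
\begin{equation}\label{c3}
|\Pi'r(t)-w_1(t)|_A\le C\bigl(N^{-1/2}E(t)+N^{-1}\bigr).
\end{equation}
The part of $U$ with $|k|\le N/2$ is smaller than any power of $N^{-1}$. Hence
the same is true of $\Pi(U\odot y)$ and $\Pi(U\odot\Pi r)$. By \eqref{c3},
\[
\Pi(U\odot\Pi'r)=\Pi(U\odot w_1)+O(E+N^{-1/2}).
\]
By \eqref{c2} the first term on the right cancels $\theta^2My$ in the equation
for $\Pi r$. The operator $e^{t\Delta}P\dv$ has norm $O(t^{-1/2})$ in $A$, and
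$\Pi'r=O(N^{-1/2})$. Therefore
\[
E(t)\le CN^{-1/2}+C\int_0^t(t-s)^{-1/2}E(s)\,ds .
\]
Gronwall's lemma gives $E\le CN^{-1/2}$. For large $N$ the solution and this
bound extend to $[0,\tau]$ by (F1).
\end{proof}

\begin{cor}\label{basic}
The motion $e^{sL_h}v$ is realizable for every $h\in V^\infty$ supported in
$\D$. The motion $v+s\psi$ is realizable for every $\psi\in\Psi$.
\end{cor}

\begin{proof}
In \eqref{eff} take $M=L_h$, $\psi=0$ for the first motion and $M=0$ for the
second. Let $\theta(t)=\mu^{1/2}\beta(\mu t)$, where
$\beta\in C_c^\infty(0,1)$ and $\int\beta^2=1$. By (F3), for large $\mu$ the
solution $y$ follows the required motion during the time $1/\mu$, with an
arbitrarily small error in $V^m$. Append a free motion so short that it hardly
changes the end points. Then take $N$ large in Lemma \ref{avg}. By (F1) the
free motion converts closeness in $A$ into closeness in $V^m$.
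\end{proof}

\subsection{Linear feedback}

An operator is called \emph{smoothing} if it is bounded from $V^{-m}$ to $V^m$
for every $m$. Convergence of smoothing operators means convergence in all these
norms. Let $\kk$ be the set of smoothing operators $K$ such that the motion
$e^{s\sigma K}v$ is realizable for every $\sigma\in\R$. By the Lie product
formula for bounded operators, $\kk$ is a closed linear space.

\begin{lemma}\label{br}
{\rm(a)} If $h,h'\in V^\infty$ have disjoint supports in $\D$, then
$[L_h,L_{h'}]\in\kk$.

{\rm(b)} If $M\in\M$ and $K\in\kk$, then $[M,K]\in\kk$.
\end{lemma}

\begin{proof}
Let $X=L_h$ with $h$ supported in $\D$. Let $Y$ be either $L_{h'}$ as in (a) or
an element of $\kk$. Then $[X,Y]$ is smoothing. In the first case this follows
from \eqref{tail}, since the kernel $\Gamma(x-y)$ is smooth on
$\supp h\times\supp h'$. The identity
\[
[e^{\sigma X},e^{\sigma Y}]=\int_0^\sigma\!\!\int_0^\sigma
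e^{(\sigma-s)X}e^{(\sigma-t)Y}[X,Y]e^{tY}e^{sX}\,dt\,ds
\]
shows that, in the operator norm of each $V^m$,
\[
e^{\sigma X}e^{\sigma Y}e^{-\sigma X}e^{-\sigma Y}
=I+\sigma^2[X,Y]+O(\sigma^3).
\]
The $n$-th power of this product with $\sigma^2=t/n$ tends to $e^{t[X,Y]}$. The
corresponding paths converge too, because each factor moves a smooth field by
$O(\sigma)$. Negative $t$ is obtained by interchanging $X$ and $Y$. By Corollary
\ref{basic}, $[X,Y]\in\kk$. This proves (a), and it proves (b) for $M=L_h$.

Now let $M$ be the elementary operator \eqref{elem}, and let $W=W_N$ be the wave
with the same data. By \eqref{wave} and \eqref{Lw},
\[
L_{\overline W}L_W=2iNM+O(1),\qquad L_WL_{\overline W}=-2iNM+O(1).
\]
The remainders are bounded from $V^{m+2}$ to $V^m$ for every $m\in\mathbb Z$,
since the two oscillating factors cancel. Consequently
$[L_{\re W},L_{\im W}]=2NM+O(1)$. By the Jacobi identity and the case already
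proved, $[[L_{\re W},L_{\im W}],K]\in\kk$. Dividing by $2N$ and passing to the
limit gives $[M,K]\in\kk$. Lemma \ref{dec} completes the proof.
\end{proof}

The next lemma separates the two terms of a commutator.

\begin{lemma}\label{module}
If $M\in\M$ and $K\in\kk$, then $MK\in\kk$ and $KM\in\kk$.
\end{lemma}

\begin{proof}
By Lemmas \ref{dec} and \ref{br} it suffices to treat $MK$ with $M$ given by
\eqref{elem}. Consider the complex operators
\begin{align*}
Xw&=(iN)^{-1}P\dv\bigl(e^{iN\ell\cdot x}a(\ell\cdot w)\,\xi\odot\ell\bigr),\\
Yw&=P\dv\bigl(e^{-iN\ell\cdot x}a(\xi\cdot w)\,\xi\otimes\xi\bigr).
\end{align*}
Their real and imaginary parts belong to $\M$. By \eqref{Pw}, and because
$\xi\cdot\ell=0$,
\[
Xw=e^{iN\ell\cdot x}\bigl(a(\ell\cdot w)\xi+O(N^{-1})\bigr),\qquad
Yw=e^{-iN\ell\cdot x}O(1),
\]
with loss of one derivative of $w$. Substituting these expressions in the
definitions, we get
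\[
YX=M+O(N^{-1}),\qquad XY=O(N^{-1})
\]
as operators from $V^{m+2}$ to $V^m$, $m\in\mathbb Z$. By Lemma \ref{br}, the
space $\kk$ contains $\re[Y,[X,K]]=K_N-Q_N$, where
\[
K_N=\re(YXK+KXY),\qquad Q_N=\re(YKX+XKY).
\]
We have $K_N\to MK$ as smoothing operators.

The operators $Q_N$ need not tend to zero in norm. However, $KX$ and $KY$ are
uniformly bounded from $V^0$ to every $V^m$. On a bounded subset of $V^\infty$
they are $O(N^{-n})$ for every $n$, by integration by parts against the
oscillating factor. Hence
\[
\|Q_Nw\|_m\le C_mN^m\|w\|_0\qquad(m\ge0),
\]
and $\|Q_Nw\|_m=O(N^{-n})$ for all $m,n$, uniformly on bounded subsets of
$V^\infty$. The difference $r(s)=e^{s(K_N-Q_N)}v-e^{sK_N}v$ solves
\[
\partial_sr=(K_N-Q_N)r-Q_Ne^{sK_N}v,\qquad r(0)=0 .
\]
Gronwall's lemma in $V^0$ gives $\|r\|_0=O(N^{-n})$ for every $n$, on bounded
intervals of $s$. The equation then gives $\|r\|_m=O(N^{-n})$ for all $m,n$.
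Thus the flows of $K_N-Q_N$ converge to the flow of $MK$, uniformly on compact
subsets of $V^\infty$.
\end{proof}

\begin{proposition}\label{rank}
Let $\psi=P\dv\Sigma$ with $\Sigma\in C_c^\infty(\D;\Sym)$, and let
$\phi\in C_c^\infty(\D;\R^3)$. Then the operator
$F_{\psi,\phi}w=\langle w,\phi\rangle\psi$ belongs to $\kk$.
\end{proposition}

\begin{proof}
We first approximate $F_{\psi,\phi}$ by sums of products of stress operators.
Choose $x_0\in\D$ outside $\supp\Sigma\cup\supp\phi$, and let $\chi_\delta$ be
an approximate Dirac mass at $x_0$. Put $\Gamma^\pm(x)=\Gamma(\pm(x-x_0))$.
Using \eqref{Gnz}, define elements of $\M$ by
\begin{align*}
M'_kw&=P\dv\Bigl((\phi\cdot w)|\Gamma^-|^{-2}
\sum_{i,j}\Gamma^-_{ijk}\,e_i\otimes e_j\Bigr),\\
M^\delta_{ijk}w&=\tfrac12P\dv(\chi_\delta w_k\,e_i\odot e_j),\\
M''_{ij}w&=P\dv\Bigl(\Sigma\,|\Gamma^+|^{-2}\sum_l\Gamma^+_{ijl}w_l\Bigr).
\end{align*}
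By \eqref{tail}, $\sum_k(M_k'w)_k(x_0)=\langle w,\phi\rangle$. If $w$ is smooth
near $x_0$, then $(M^\delta_{ijk}w)_l\to w_k(x_0)\Gamma^+_{ijl}$ on
$\supp\Sigma$. Therefore
\[
\sum_{i,j,k}M''_{ij}M^\delta_{ijk}M'_k\to F_{\psi,\phi}\qquad(\delta\to0).
\]
The convergence holds in the sense of smoothing operators, because all kernels
are evaluated away from their singularities. By Lemma \ref{module}, $\kk$ is
invariant under left and right multiplication by such rank-one operators. Thus,
for $K\in\kk$ and any other pair $\psi',\phi'$ of the same kind,
\[
F_{\psi,\phi'}KF_{\psi',\phi}=\langle K\psi',\phi'\rangle F_{\psi,\phi}\in\kk .
\]
It remains to find $K\in\kk$ and $\psi'$ such that $K\psi'$ does not vanish
identically in $\D$.

Take distinct points $x,x'\in\D$. Let $h'$ be the real part of a wave with data
$(a',\xi',\ell')$, supported near $x'$, and put $z=L_{h'}h'$. By \eqref{tail},
as the wave number tends to infinity,
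\[
z_k(x)\to\sum_{i,j}\xi'_i\xi'_j(\Gamma_{ijk}*a'^2)(x).
\]
By \eqref{Gnz} this vector is nonzero for a suitable $\xi'$ and a sufficiently
concentrated $a'$. Fix $h'$ with $z(x)\ne0$. Let $h$ be the real part of a wave
supported near $x$, with $a(x)\,\ell\cdot z(x)\ne0$. If its wave number is
large, then $L_hz\not\equiv0$ in $\D$ by \eqref{Lw}. The supports of $h$ and
$h'$ are disjoint. So $K=[L_h,L_{h'}]$ belongs to $\kk$, and $Kh'=L_hz$. We may
take $\psi'=h'$, since a wave is the divergence of a symmetric tensor.
\end{proof}

\subsection{Nonlinear feedback}

A \emph{reading} is a functional $\langle v,\phi\rangle$, where
$\phi\in V^\infty$ is supported in $\D_1$. Since $\D_1$ and $\D_2$ are disjoint,
adding an element of $\Psi$ to $v$ changes no reading.

\begin{proposition}\label{poly}
Let $\Theta_1,\dots,\Theta_n$ be polynomials in finitely many readings, and let
$\psi_1,\dots,\psi_n\in\Psi$. Then the motion $v+s\sum_i\Theta_i(v)\psi_i$ is
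realizable.
\end{proposition}

\begin{proof}
Call a polynomial $\Theta$ \emph{good} if $v+s\Theta(v)\psi$ is realizable for
every $\psi\in\Psi$. A sum of such motions is realized by alternating them in
small steps. The end point is exact because the readings do not change, and the
path tends to the segment. So good polynomials form a linear space, and it
suffices to prove that every polynomial is good. Constants are good by Corollary
\ref{basic}, and readings are good by Proposition \ref{rank}. By polarization,
it remains to show that $\Theta^2$ is good whenever $\Theta$ is good. By Lemma
\ref{dec} we may assume that
\[
\psi=-\tfrac14P\dv(a^2\xi\otimes\xi),\qquad a\in C_c^\infty(\D_2).
\]

Let $W_N$ be a wave with amplitude $a$ and polarization $\xi$. Then
$\re W_N\in\Psi$. Let $v$ range over a compact set, and put
$\lambda=\delta\,\Theta(v)$, where $\delta>0$ is small. Consider the following
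operation. First move from $v$ to $v+\lambda N\re W_N$ along a segment. This
motion is realizable, and its length in $V^{-2}$ is $O(N^{-1})$. Then let the
fluid move freely for a short time $\tau$. Denote the free solution by $z(t)$.
We claim that, for small fixed $\delta$ and $\tau$ and uniformly in $v$,
\begin{equation}\label{square}
z(\tau)\to S_\tau(v+\lambda^2\psi)\quad\text{in }V^\infty\text{ as }N\to\infty .
\end{equation}

We work in $A$. Put $U=\lambda Ne^{t\Delta}\re W_N$. For $|k|\le N/2$ we have
\[
|e^{-t|N\ell+k|^2}-e^{-tN^2}|\le C|k|N^{-1}e^{-tN^2/8}.
\]
The remaining Fourier coefficients of the amplitude are smaller than any power
of $N^{-1}$. Hence
\[
U=\lambda Ne^{-N^2t}a\xi\cos(N\ell\cdot x)+O(e^{-N^2t/8}+N^{-2}).
\]
For a tensor field $F$ write
$\mathcal JF=\int_0^te^{(t-s)\Delta}P\dv F(s)\,ds$. Put
$\kappa_N(t)=\min\{1,(N^2t)^{-1/2}\}$, so that
\begin{equation}\label{kap}
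\int_0^t(t-s)^{-1/2}Ne^{-N^2s/8}\,ds\le C\kappa_N(t).
\end{equation}
The leading term of $U\otimes U$ is
\[
\tfrac12\lambda^2N^2e^{-2N^2t}a^2\,\xi\otimes\xi\,
\bigl(1+\cos(2N\ell\cdot x)\bigr).
\]
Its nonoscillating part contributes $-\lambda^2e^{t\Delta}\psi+O(\kappa_N)$ to
$\mathcal J(U\otimes U)$. Since $\xi\perp\ell$, the divergence does not
differentiate the cosine. So the oscillating part gives a source of size
$O(N^2e^{-2N^2t})$ at frequency $2N$, and it contributes $O(\kappa_N)$. The
lower order terms contribute $O(\kappa_N)$ by \eqref{kap}. Thus, for $t\le1$,
\[
\mathcal J(U\otimes U)=-\lambda^2e^{t\Delta}\psi+O(\kappa_N).
\]

Let $y(t)=S_t(v+\lambda^2\psi)$ and $r=z-U-y$. By \eqref{kap} we also have
$\mathcal J(U\odot y)=O(\kappa_N)$. Duhamel's formula now gives
\begin{equation}\label{rr}
|r(t)|_A\le C\kappa_N(t)
+C\int_0^t(t-s)^{-1/2}\bigl(|U|_A+|y|_A+|r|_A\bigr)|r|_A\,ds .
\end{equation}
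Here $\int_0^t(t-s)^{-1/2}|U|_A\,ds\le C|\lambda|+O(N^{-1})$. If $\delta$ and
$\tau$ are small, a continuity argument shows that $z$ exists on $[0,\tau]$ and
that $|r|_A$ is bounded independently of $N$. Then \eqref{rr} and \eqref{kap}
imply
\[
|r(t)|_A\le C\kappa_N(t)+C\int_0^t(t-s)^{-1/2}|r(s)|_A\,ds .
\]
Since $\kappa_N\le1$ and $\kappa_N(t)\to0$ for $t>0$, Gronwall's lemma gives
$|r(t)|_A\to0$ for $t>0$. Apply this at $t=\tau/2$ and use (F1). This proves
\eqref{square}.

We also have $\int_0^\tau|z\otimes z|_A\,dt\le C(\lambda^2+\tau)+o(1)$. By
Duhamel's formula,
\[
\sup_{t\le\tau}\|z(t)-v\|_{-2}\le C(\delta^2+\tau)+o(1)\qquad(N\to\infty).
\]
Take $\tau$ small and then $N$ large. We obtain an arbitrarily weak force that
acts for an arbitrarily short time and takes $v$ arbitrarily close to
$v+\delta^2\Theta(v)^2\psi$. During this process the solution stays within
$O(\delta^2)$ of $v$ in $V^{-2}$.

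Given a compact $\K$, apply this on the compact set
$\{v+s\Theta(v)^2\psi:\ v\in\K,\ 0\le s\le1\}$ with $\delta^2=1/n$, and
concatenate $n$ such steps. Letting $n\to\infty$ shows that
$v+s\Theta(v)^2\psi$ is realizable.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{elim}}

We construct the force forward in time. Between the impulses it is zero. Suppose
that it has been constructed up to the $j$-th impulse. Let the fluid move freely
for an additional, arbitrarily short time, and denote the resulting state by
$z(v_0)$. By (F1) and (F2), the map $z:\K\to V^\infty$ is continuous and
injective, and all its values are real analytic.

The readings separate the points of $z(\K)$. Indeed, if all readings of a
difference $w=z(v_0)-z(v_0')$ vanish, then $\curl w=0$ in $\D_1$. By analyticity
$\curl w=0$ in $\T$, and so $w=0$. By the Stone--Weierstrass theorem,
polynomials in the readings of $z(v_0)$ are dense in $C(\K)$. Combining this
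with a partition of unity on $\K$, we can approximate $u_j(v_0)$ in $V^m$,
uniformly on $\K$, by a finite sum
\[
\sum_i\Theta_i(z(v_0))\psi_i,\qquad\psi_i\in\Psi .
\]
By Proposition \ref{poly}, one $\eps$-weak force produces this jump on the
compact set $z(\K)$, with arbitrary accuracy and in an arbitrarily short time.
During the jump the solution stays arbitrarily close in $V^{-2}$ to the
corresponding segment.

The polynomials are chosen for the family $z$ that has actually been reached, so
their Lipschitz constants play no role. Errors already committed are propagated
only by the free flow and by addition of the fields $u_j(v_0)$. By (F1) these
operations are uniformly continuous near the compact family of solutions of
\eqref{imp}. There are finitely many impulses. Taking all errors and delays
sufficiently small, we obtain (a) and (b).\qed

\end{document}
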